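\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\QQ{\mathbb Q}
\def\kk{\mathbf k}
\def\HH{\mathit{HH}}
\def\BB{\mathit{BB}}
\def\BDB{\mathbb{BB}}
\def\zk{\mathcal Z_K}
\def\WW{\mathcal W}
\def\LL{\mathcal L}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\rk}{rank}

\begin{document}

\title[Lower bounds for bigraded barcodes]{Lower bounds for computing bigraded persistence barcodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the barcode of persistent double homology can be harder to compute than the ordinary bigraded barcode. Consider sets of lattice points in a planar strip of length $N$ and fixed, sufficiently large width, with coefficients in a finite field. The ordinary bigraded barcode is computable in polynomial time, and also in space $O(\log^2N)$. Approximating the double barcode to within $1/10$ is PSPACE-hard and cannot be done in space $o(N)$.

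For finite subsets of $[0,1]^d$ with $d\ge2$ fixed, the stability theorem gives the bound $2^{O(\epsilon^{-d})}$ both for the number of double homology bars longer than $\epsilon$ and, after polynomial preprocessing, for the time needed to approximate the barcode to within~$\epsilon$. We show that the exponent has the right order in the first bound. Assuming the Exponential Time Hypothesis, it has the right order up to a logarithmic factor in the second.
\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a finite metric space with Vietoris--Rips filtration $\{R(X,t)\}_{t\ge0}$. Bahri, Limonchenko, Panov, Song and Stanley~\cite{BLPSS} attach two barcodes to $X$ by means of the moment-angle complexes $\mathcal Z_{R(X,t)}$. The ordinary bigraded barcode $\BB(X)$ comes from the homology of these spaces, and collects the usual barcodes of all subsets of~$X$. The double barcode $\BDB(X)$ comes from the double homology $\HH_*(\mathcal Z_{R(X,t)})$ of~\cite{LPSS}, in which homology is taken once more, with respect to a differential that adds a point to the subset.

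Two reasons for preferring $\BDB(X)$ are given in~\cite{BLPSS}. The first is the main theorem of that paper: $\BDB(X)$ is stable in the Gromov--Hausdorff distance, while $\BB(X)$ is not. The second is an expectation that double homology, being smaller, should be cheaper to compute. Stability does give an algorithm. One can round $X\subset[0,1]^d$ to a grid and treat the rounded set by brute force, which approximates $\BDB(X)$ to within $\epsilon$ in time $2^{O(\epsilon^{-d})}$ after the rounding. We ask how much further the cost can be reduced.

It turns out that passing to double homology can turn an easy computation into a hard one. Fix a finite coefficient field and a sufficiently large integer~$w$, and consider subsets $X$ of the strip $\{0,\dots,N\}\times\{0,\dots,w\}$ with the Euclidean metric. The whole of $\BB(X)$, in all bidegrees and at all scales, can be computed in polynomial time, and also in space $O(\log^2N)$ (Theorem~\ref{thm_easy}). On the same inputs it is PSPACE-complete to decide whether $\HH_*(\mathcal Z_{R(X,6)})$ has dimension greater than~$2$. Approximating $\BDB(X)$ to within $1/10$ is PSPACE-hard, and no algorithm does it in space $o(N)$ (Theorem~\ref{thm_hard}). This separation in space rests on no unproved hypothesis. It is not caused by the size of the answer, since both barcodes have descriptions of polynomial length. The lower bounds also hold over~$\QQ$.

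The same construction shows that the estimates obtained by rounding are close to optimal in every dimension $d\ge2$ (Theorem~\ref{thm_cube}). The largest possible number of bars of $\BDB(X)$ longer than $\epsilon$ is $2^{\Theta(\epsilon^{-d})}$. Under the Exponential Time Hypothesis, the exponent in the running time cannot be lowered to $o(\epsilon^{-d}/\log(1/\epsilon))$. All of these are worst-case statements about the full barcode; any one fixed bidegree can be computed in polynomial time.

The closest earlier hardness results concern the homology of the clique complex of an arbitrary graph. Deciding whether it is nonzero in a given degree is NP-hard~\cite{AS}, $\mathrm{QMA}_1$-hard~\cite{CK}, and in fact PSPACE-complete in characteristic zero~\cite{Rud}. Those results do not account for ours. At the scale we use, every full subcomplex of $R(X,t)$ collapses onto a graph, so the difficulty comes entirely from the second differential. For double homology itself, Caputi, Celoria and Collari~\cite{CCC} express the Euler characteristic of one diagonal through the connected domination polynomial. On our inputs the Euler characteristic of every diagonal is computable in polynomial time, because $\BB(X)$ determines it. Kolbe and Mayr~\cite{KM} develop approximation by subsampling for arbitrary stable barcodes, and reduce matrix rank to the approximation of ordinary Vietoris--Rips barcodes. We know of no earlier complexity lower bound for persistent double homology.

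Section~\ref{sec_prelim} recalls the two barcodes and some facts about independence complexes.

Section~\ref{sec_planar} contains the main construction. We compute the double homology of a family of planar point clouds and find in it exponentially many copies of the cohomology of an independence complex (Theorem~\ref{thm_real}). We then show that this independence complex can encode any computation that runs in linear space.

The upper and lower bounds are proved in Section~\ref{sec_compl}.

\section{Preliminaries}\label{sec_prelim}

\subsection{Functors on a cube}
Let $\kk$ be a principal ideal domain, $S$ a finite ordered set, and $F$ a functor from the poset of subsets of $S$ to $\kk$-modules. We write $C(F)$ for the cochain complex
\[
 C^j(F)=\bigoplus_{|I|=j}F(I),\qquad
 \partial'|_{F(I)}=\sum_{z\notin I}(-1)^{\#\{x\in I\colon x<z\}}F(I\subset I\cup z).
\]
Its isomorphism type does not depend on the order of~$S$.

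\begin{proposition}\label{prop_acyclic}
Let $z\in S$, and consider the maps $F(I)\to F(I\cup z)$ for $I\subset S\setminus z$. The complex $C(F)$ is acyclic in each of the following cases:
\begin{itemize}
\item[(a)] all these maps are isomorphisms;
\item[(b)] $|S|\ge2$, and their kernels and cokernels form constant functors of~$I$.
\end{itemize}
\end{proposition}
\begin{proof}
The maps define a cochain map, and $C(F)$ is a shift of its mapping cone. This gives~(a). In particular, a constant functor on the subsets of a nonempty set has an acyclic complex. So in case~(b) the cochain map has acyclic kernel and cokernel, and is a quasi-isomorphism.
\end{proof}

Given $J\subset T\subset S$, the \emph{slice} of $C(F)$ at $I\cap T=J$ is the complex of the functor $F(J\cup-)$ on the subsets of $S\setminus T$. An upward closed family of subsets $J\subset T$ determines a subcomplex of $C(F)$, and a downward closed family determines a quotient complex. Filtering by $|I\cap T|$ shows that such a complex is acyclic if all its slices are.

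\subsection{Bigraded barcodes}
Let $K$ be a simplicial complex, and let $K_I$ denote its full subcomplex on a set $I$ of vertices. Put $\widetilde F_r(I)=\widetilde H_r(K_I)$, where $\widetilde H_{-1}(K_\varnothing)=\kk$. The bigraded homology and the double homology of $\zk$ are given by
\begin{equation}\label{eq_def}
 H_{-i,2j}(\zk)=C^j(\widetilde F_{j-i-1}),\qquad
 \HH_{-i,2j}(\zk)=H^j\bigl(C(\widetilde F_{j-i-1})\bigr),
\end{equation}
see~\cite[Section~3]{BLPSS}. The reader may take these formulae as definitions. We write $M_{(-i,2j)}$ for a module $M$ placed in bidegree $(-i,2j)$.

The simplices of $R(X,t)$ are the subsets of $X$ of diameter at most~$t$. Substituting $K=R(X,t)$ in~\eqref{eq_def} gives persistence modules $\mathcal{PHZ}(X)$ and $\mathcal{PHHZ}(X)$. Over a field they have barcodes $\BB(X)$ and $\BDB(X)$, which consist of intervals of the form $[a,b)$.

Two barcodes are within \emph{bottleneck distance} $W_\infty\le\delta$ if there is a partial matching between them in which matched endpoints differ by at most $\delta$ and unmatched bars have length at most~$2\delta$. Our lower bounds hold whether or not the matching is required to preserve bidegrees.

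\begin{theorem}[{\cite[Section~4]{BLPSS}}]\label{thm_stab}
For finite metric spaces $X$, $Y$ and field coefficients, $W_\infty(\BDB(X),\BDB(Y))\le2d_{GH}(X,Y)$.
\end{theorem}

\subsection{Independence complexes}
The simplices of the \emph{independence complex} $\Ind(G)$ of a finite simple graph $G$ are its independent sets. We write $N(c)$ for the set of neighbours of a vertex~$c$.

\begin{theorem}[{\cite[Theorem~3.5]{Bar}}]\label{thm_barmak}
Let $c$ be a non-isolated vertex of $G$ that lies in no triangle. Let $\Delta$ be the complex of independent sets that are disjoint from $N(c)$ and from $N(u)$ for at least one $u\in N(c)$. Then $\Ind(G)\simeq\Sigma\Delta$.
\end{theorem}

The first operation below is due to Csorba~\cite{Cso}. Reduction to planar graphs, which goes back to Skwarski, and reduction to bounded degree are also known; see the last section of~\cite{Bar}. We include the verification for the forms we need.

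\begin{proposition}\label{prop_moves}
Each of the following operations on $G$ replaces $\Ind(G)$ by its suspension, up to homotopy.
\begin{itemize}
\item[(1)] Subdivide an edge by three new vertices.
\item[(2)] Delete edges $x_1x_3$ and $x_2x_4$ with four distinct ends. Add vertices $c,u_1,\dots,u_4$, and join $u_k$ to $c$, $x_k$ and $x_{k+1}$, with indices modulo~$4$.
\item[(3)] Given a vertex $x$ and a subset $N'\subset N(x)$, add a path $x,u,c,x'$ with three new vertices, and join $N'$ to $x'$ instead of~$x$.
\end{itemize}
\end{proposition}
\begin{proof}
Apply Theorem~\ref{thm_barmak} to the new graph at~$c$, which in~(1) is the middle new vertex. Consider a set of old vertices that is independent in the new graph. It fails to lie in $\Delta$ precisely when it contains a neighbour of every vertex of $N(c)$. In~(1) this means that it contains both ends of the old edge. In~(2) it means that it contains $\{x_1,x_3\}$ or $\{x_2,x_4\}$. In~(3) it means that it contains $x$ and meets~$N'$. Hence $\Delta=\Ind(G)$ in each case.
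\end{proof}

\section{Double homology of planar point clouds}\label{sec_planar}

\subsection{The beta invariant}
Let $D$ be a connected graph with $v$ vertices and at least one edge; loops and multiple edges are allowed. For a set $J$ of edges, let $F_D(J)$ be the unreduced group $H_0$ of the spanning subgraph with edge set~$J$. The next statement is a version for graphs of results of Everitt and Turner on hyperplane arrangements~\cite{ET1,ET2}. The number $\beta(D)$ is Crapo's beta invariant~\cite{Cra}.

\begin{proposition}\label{prop_beta}
The cohomology of $C(F_D)$ is free and concentrated in degree $v-2$. Its rank $\beta(D)$ satisfies
\begin{equation}\label{eq_dc}
 \beta(D)=\beta(D-e)+\beta(D/e)
\end{equation}
whenever $e$ is neither a loop nor a bridge. If $D$ is the grid graph on $\{0,\dots,2p\}\times\{0,\dots,2q\}$ with $p,q\ge1$, then $\beta(D)\ge2^{pq}$.
\end{proposition}
\begin{proof}
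If $D$ has a loop, then $C(F_D)$ is acyclic by Proposition~\ref{prop_acyclic}(a). If $D$ is a single edge with distinct ends, the cohomology is $\kk$ in degree~$0$. Suppose that $D$ has a bridge $xy$ and at least two edges. Adding the bridge induces a surjection on $H_0$ whose kernel is freely generated by $[x]-[y]$, so $C(F_D)$ is acyclic by Proposition~\ref{prop_acyclic}(b). For an edge $e$ that is neither a loop nor a bridge, there is an exact sequence of complexes
\[
 0\to C^{*-1}(F_{D/e})\to C^*(F_D)\to C^*(F_{D-e})\to0 .
\]
By induction on the number of edges, both outer terms have free cohomology concentrated in degree $v-2$. This proves the first two claims.

By~\eqref{eq_dc}, adding an edge between distinct vertices does not decrease~$\beta$. Nor does adding a path with new inner vertices between them, as one sees by contracting its edges one at a time. Adding a new vertex joined to three distinct old ones at least doubles~$\beta$. Indeed, deleting one of the three new edges leaves the old graph with a path added, and contracting it leaves the old graph with two edges added.

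The union of the even-numbered horizontal and vertical lines of the grid is $2$-connected. It can therefore be built from one edge by adding paths with distinct ends, and it has $\beta\ge1$. Each of the remaining $pq$ vertices is joined to four distinct vertices of this subgraph, and so at least doubles~$\beta$.
\end{proof}

\subsection{Point clouds associated with subgraphs of a wall}
Let $\WW$ be the graph on $\ZZ^2$ in which $(x,y)$ is always joined to $(x+1,y)$, and is joined to $(x,y+1)$ when $x\equiv3y\pmod6$. It is a brick wall with bricks of length~$6$. Define $\psi\colon\ZZ^2\to\ZZ^2$ by
\begin{align*}
 \psi(3a-1,b)&=(12a+2,\,12b+7),\\
 \psi(3a,b)&=\begin{cases}(12a+7,\,12b+10)&\text{if $a+b$ is even},\\
                          (12a+5,\,12b+2)&\text{if $a+b$ is odd},\end{cases}\\
 \psi(3a+1,b)&=(12a+10,\,12b+5).
\end{align*}

\begin{definition}\label{def_cloud}
Let $p,q\ge1$, and let $\Gamma$ be a possibly empty induced subgraph of $\WW$ whose vertices lie in
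\[
 \Omega_{p,q}=\{(x,y)\colon 2\le x\le6p-5,\ 1\le y\le2q-2\}.
\]
Let $D$ be the grid graph on the set
\[
 A=\{(12a,12b)\colon 0\le a\le2p,\ 0\le b\le2q\}
\]
of \emph{anchors}. Let $E$ be the set of \emph{midpoints} of the edges of~$D$; we identify each edge with its midpoint. The points of $Y=\psi(V(\Gamma))$ are called \emph{satellites}. We put
\[
 X_{p,q}(\Gamma)=A\sqcup E\sqcup Y\subset\ZZ^2\cap\bigl([0,24p]\times[0,24q]\bigr),
\]
with the Euclidean metric. See Figure~\ref{fig_cloud}.
\end{definition}

\begin{figure}
\begin{tikzpicture}[scale=0.17]
\clip (-1,-1) rectangle (49,25);
\foreach \a in {-1,...,4}{\foreach \b in {-1,...,2}{
 \begin{scope}[shift={(12*\a,12*\b)}]
  \draw[gray] (12,0)--(0,0)--(0,12);
  \draw[gray] (0,12)--(2,7)--(0,6) (12,0)--(10,5)--(12,6);
  \draw[blue,very thick] (10,5)--(14,7);
  \pgfmathtruncatemacro{\parity}{mod(\a+\b+4,2)}
  \ifnum\parity=0
   \draw[gray] (12,12)--(7,10)--(6,12);
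   \draw[blue,very thick] (2,7)--(7,10)--(10,5) (7,10)--(5,14);
   \fill[blue] (7,10) circle (0.45);
  \else
   \draw[gray] (0,0)--(5,2)--(6,0);
   \draw[blue,very thick] (2,7)--(5,2)--(10,5);
   \fill[blue] (5,2) circle (0.45);
  \fi
  \fill[blue] (2,7) circle (0.45) (10,5) circle (0.45);
  \fill (-0.5,-0.5) rectangle (0.5,0.5);
  \draw[fill=white] (6,0) circle (0.45) (0,6) circle (0.45);
 \end{scope}}}
\end{tikzpicture}
\caption{Anchors (squares), midpoints (white) and the image of $\psi$ (blue). Points at distance at most $6$ are joined.}
\label{fig_cloud}
\end{figure}

\begin{proposition}\label{prop_geom}
No distance in $X=X_{p,q}(\Gamma)$ lies strictly between $6$ and $\sqrt{41}$. The complex $K=R(X,6)$ has the following properties.
\begin{itemize}
\item[(1)] The edges of $K$ within $A\cup E$ are those joining a midpoint to its two ends.
\item[(2)] Each satellite $y$ is adjacent to exactly one anchor $a(y)$ and exactly one midpoint, and $a(y)$ is an end of this midpoint.
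\item[(3)] The map $\psi$ identifies $\Gamma$ with the graph induced on~$Y$. If $y,y'\in Y$ are adjacent, then $a(y)$ and $a(y')$ are adjacent in~$D$.
\item[(4)] Every anchor is an end of a midpoint that is adjacent to no satellite.
\item[(5)] Every nonempty full subcomplex of $K$ collapses onto a graph.
\end{itemize}
\end{proposition}
\begin{proof}
The set $X$ is contained in the set $\widehat X$ of all points congruent modulo $12\ZZ^2$ to one of
\[
 (0,0);\qquad (6,0),\ (0,6);\qquad (5,2),\ (10,5),\ (7,10),\ (2,7).
\]
We call points of the last four kinds the bottom, right, top and left satellites of their $12\times12$ cell. The translations by $12\ZZ^2$ and the rotation by $\pi/2$ about the origin generate a group of symmetries of $\widehat X$ which is transitive on satellites.

Distinct points of $A\cup E$ are at distance $6$ or at least $\sqrt{72}$, and (1) is clear. Every point at distance less than $\sqrt{41}$ from $(5,2)$ lies in $[-1,11]\times[-4,8]$. The other points of $\widehat X$ in this square are the following.
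\[
\begin{array}{c|cccccc}
 \text{point}&(0,0)&(6,0)&(7,-2)&(10,5)&(2,7)&(0,6)\\ \hline
 \text{squared distance to }(5,2)&29&5&20&34&34&41
\end{array}
\]
This proves the claim about distances, and~(2).

The table also shows that the four satellites of a cell form a $4$-cycle. Each of them is adjacent to the midpoint of the corresponding side of the cell, and to the satellite across that side. The image of $\psi$ contains the left and right satellites of the cell with lower left corner $(12a,12b)$, together with the top one if $a+b$ is even and the bottom one if $a+b$ is odd. Hence it induces a copy of~$\WW$. The satellites adjacent to $(5,2)$ have anchors $(12,0)$, $(12,0)$ and $(0,12)$, which are grid neighbours of $(0,0)$. This gives~(3).

If $a+b$ is even, neither of the two satellites of $\widehat X$ adjacent to the midpoint $(12a+6,12b)$ lies in the image of~$\psi$. Every interior anchor is an end of such a midpoint. The cells along the boundary of $D$ contain no point of~$Y$, so for a boundary anchor we can use a boundary midpoint. This proves~(4).

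Among the five neighbours of $(5,2)$, the only adjacent pairs are $\{(0,0),(6,0)\}$ and $\{(6,0),(7,-2)\}$. By~(1), every triangle contains a satellite. It follows that $\dim K\le2$, that every triangle contains exactly one midpoint, and that the edge opposite to this midpoint lies in no other triangle. Collapsing the triangles through these edges gives~(5).
\end{proof}

\begin{theorem}\label{thm_real}
Let $K=R(X_{p,q}(\Gamma),t)$ with $6\le t<\sqrt{41}$. Put $v=(2p+1)(2q+1)$, $\beta=\beta(D)\ge2^{pq}$, and
\[
 M^j=\widetilde H^{\,j-2v+1}\bigl(\Ind(\Gamma);\kk\bigr)^{\oplus\beta}.
\]
Then
\[
 \HH_*(\zk)\cong\kk_{(0,0)}\oplus\kk_{(-1,4)}\oplus
 \bigoplus_{j}\Bigl(M^j_{(-j+1,\,2j)}\oplus M^j_{(-j,\,2j+4)}\Bigr).
\]
\end{theorem}
\begin{proof}
Write $X=X_{p,q}(\Gamma)$, and let $F_r(I)=H_r(K_I)$ be the unreduced homology. We first compute the cohomology of $C(F_0)$ by discarding two acyclic pieces.

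\emph{Subsets that miss an anchor.} Consider the slice at $I\cap A=J$, where $J\ne A$. Choose $s\in A\setminus J$. By Proposition~\ref{prop_geom}(4) there is a midpoint $z$ whose only neighbours are $s$ and one other anchor~$s'$. If $s'\in J$, then adding $z$ attaches a leaf and induces an isomorphism on~$H_0$. If $s'\notin J$, then adding $z$ creates an isolated point, so the induced map has zero kernel and constant cokernel~$\kk$. In both cases the slice is acyclic by Proposition~\ref{prop_acyclic}. Hence $C(F_0)$ is quasi-isomorphic to its subcomplex $C'$ indexed by the sets
\[
 I=A\cup E'\cup\sigma,\qquad E'\subset E,\quad\sigma\subset Y.
\]

\emph{Subsets that contain adjacent satellites.} By Proposition~\ref{prop_geom}(1) and~(2), for such $I$ the module $H_0(K_I)$ is generated by the anchors, subject to two kinds of relations. The two ends of each $z\in E'$ are identified, and $a(y)$ is identified with $a(y')$ whenever $y,y'\in\sigma$ are adjacent. An edge from a satellite $y$ to a midpoint gives no further relation, because $a(y)$ is an end of that midpoint.

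Suppose that $\sigma$ contains adjacent satellites $y$ and~$y'$. By Proposition~\ref{prop_geom}(3) there is a midpoint $z$ with ends $a(y)$ and $a(y')$. Adding $z$ to $E'$ imposes a relation that already holds, so the slice of $C'$ at $\sigma$ is acyclic. These $\sigma$ form an upward closed family, and we may divide $C'$ by the corresponding acyclic subcomplex.

\emph{The remaining subsets.} If $\sigma$ is independent, then $H_0(K_I)=F_D(E')$. Enlarging $\sigma$ to another independent set induces the identity. Order $X$ with the anchors first, then the midpoints, then the satellites. The quotient of $C'$ is then, up to a shift by~$v$, the tensor product of $C(F_D)$ and the augmented cochain complex of $\Ind(\Gamma)$, graded by the cardinality of a simplex. By Proposition~\ref{prop_beta} and the K\"unneth formula, $\widetilde H^r(\Ind(\Gamma))$ appears $\beta$ times in degree $v+(v-2)+(r+1)$. That is,
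\begin{equation}\label{eq_row0}
 H^j(C(F_0))\cong M^j.
\end{equation}

Now we pass to reduced homology. The functor $\widetilde F_{-1}$ contributes $\kk_{(0,0)}$. The quotient $F_0/\widetilde F_0$ equals $\kk$ on nonempty sets and $0$ on the empty set, so its complex has cohomology $\kk$, in degree~$1$. Since $M^j=0$ for $j\le2$, the long exact sequence shows that $C(\widetilde F_0)$ has cohomology $\kk$ in degree~$2$ and $M^j$ in every other degree~$j$. By~\eqref{eq_def}, this gives the summands $\kk_{(-1,4)}$ and $M^j_{(-j+1,2j)}$.

By Proposition~\ref{prop_geom}(5), $F_r=0$ for $r\ge2$, so only $F_1=\widetilde F_1$ is left. Here we use the spectral sequence considered in~\cite[Section~3]{CCC}. Equip the sum of the simplicial chain complexes $\bigoplus_IC_*(K_I)$ with the second differential~$\partial'$. With respect to $\partial'$ it splits as a sum over the simplices $\tau\in K$. The summand of $\tau$ is the complex of a constant functor on the subsets of $X\setminus\tau\ne\varnothing$. Thus the total complex is acyclic. The other spectral sequence of this bicomplex has second page $H^j(C(F_r))$, with $r=0,1$, and converges to zero. Its differential $H^j(C(F_0))\to H^{j+2}(C(F_1))$ must therefore be an isomorphism. Together with~\eqref{eq_row0}, this gives the summands $M^j_{(-j,2j+4)}$.
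\end{proof}

\begin{example}\label{ex_empty}
If $\Gamma$ is empty, the reduced cohomology of $\Ind(\Gamma)$ is $\kk$, in degree~$-1$. So at least $2^{pq+1}$ bars of $\BDB(X_{p,q}(\varnothing))$ contain $[6,\sqrt{41})$.
\end{example}

\subsection{Layered graphs}
We call a graph \emph{$b$-layered} if its vertices are partitioned into a sequence of layers of size at most~$b$, and every edge lies within a layer or joins consecutive layers. Such a graph can be transferred to $\WW$ using a bounded area per layer.

\begin{proposition}\label{prop_layout}
For each $b$ there is an integer $\lambda$ with the following property. Let $G$ be a $b$-layered graph with $n$ layers, and let $\ell_1,\ell_2$ be positive integers with $\ell_1\ell_2\ge n$. Then $\WW$ has an induced subgraph $\Gamma$ with vertices in $\Omega_{\lambda\ell_1,\lambda\ell_2}$ such that $\Ind(\Gamma)$ is homotopy equivalent to an iterated suspension of $\Ind(G)$. For fixed $b$, the graph $\Gamma$ can be computed in logarithmic space from $G$, its layers, and $\ell_1,\ell_2$ written in unary.
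\end{proposition}
\begin{proof}
We use only the operations of Proposition~\ref{prop_moves}.

\emph{A drawing in the square lattice.} Traverse an $\ell_1\times\ell_2$ array of unit squares row by row, in alternating directions, and assign the $i$th layer to the $i$th square. Apply operation~(1) to each edge between consecutive layers. Place the middle new vertices, which we call ports, at equally spaced interior points of the common side of the two squares. Each square now has to contain a graph of bounded size with some leaves at prescribed boundary points. For fixed $b$ there are finitely many possibilities for these data. We make the following choices once for each possibility.

Draw the graph in the square, with finitely many transverse double crossings and meeting the boundary only at the ports. By operation~(1), arrange that the two edges at each crossing lie in a small disc which meets the rest of the drawing only at their four ends. Remove the crossing by operation~(2), drawn inside this disc. At each vertex of degree greater than~$3$, apply operation~(3) repeatedly, taking for $N'$ two cyclically consecutive neighbours. The result is a plane graph of maximum degree at most~$3$. Redraw it, keeping the ports fixed, so that its edges are axis-parallel polygonal paths with rational corners and ends, each containing a horizontal segment.

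Multiply by a common denominator, which depends only on~$b$. We obtain a graph $G'$ of maximum degree at most~$3$, drawn without crossings along the unit segments of the lattice~$\ZZ^2$. Each of its edges lies in one square, and $\Ind(G')$ is an iterated suspension of $\Ind(G)$ up to homotopy.

\emph{Passing to the wall.} Let $\WW_0$ be the subgraph of $\WW$ induced on the vertices $(x,y)$ with $y\equiv0$ or $x\equiv0,1,2,3\pmod{30}$. It consists of horizontal lines and vertical zigzags, which meet along the paths
\[
 P_{k,l}\colon\ (30k,30l),\ \dots,\ (30k+3,30l).
\]
The western and northern branches leave $P_{k,l}$ at its left end, and the eastern and southern branches at its right end. Thus the branches of $\WW_0$ correspond to the unit segments of the lattice.

Take the branches that correspond to the segments used by~$G'$. At each lattice point $(k,l)$ of the drawing, add the smallest subpath of $P_{k,l}$ connecting the chosen branches, or a single vertex if $(k,l)$ is isolated. Since degrees are at most~$3$, the result is an induced subgraph of $\WW$ isomorphic to a subdivision of~$G'$.

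\emph{Correcting the lengths.} Every edge of $G'$ now contains a horizontal branch, say from $(30k+3,y)$ to $(30k+30,y)$. For $x=30k+6$ or $x=30k+18$ we may replace the vertices $(x+1,y),\dots,(x+5,y)$ by $(x,y+1),\dots,(x+6,y+1)$. This keeps the subgraph induced and increases the length of the path by~$2$. With zero, one or two such detours, we make the length of every edge of $G'$ congruent to $1$ modulo~$3$. The resulting graph $\Gamma$ is obtained from $G'$ by repeating operation~(1).

The translation by $(6,2)$ is an automorphism of~$\WW$. It moves $\Gamma$ into $\Omega_{\lambda\ell_1,\lambda\ell_2}$ for some $\lambda$ depending only on~$b$. Finally, the part of $\Gamma$ coming from one square is a translate of one of finitely many patterns. The pattern is determined by three consecutive layers and the positions of their squares, so $\Gamma$ can be written down in logarithmic space.
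\end{proof}

\begin{example}
The barycentric subdivision of a finite complex is an independence complex, and any graph can be regarded as having one layer. Take $\kk=\ZZ$ in Theorem~\ref{thm_real}. It follows that every finitely generated abelian group is a direct summand of $\HH_*(\mathcal Z_{R(X,6)})$ for some finite $X\subset\ZZ^2$. By Proposition~\ref{prop_geom}(5), the ordinary homology $H_*(\mathcal Z_{R(X,6)})$ of these examples has no torsion.
\end{example}

\subsection{Encoding a computation}
The simulation of a machine by changing one letter of a word at a time, subject to constraints on adjacent letters, follows Wrochna~\cite{Wro}. Homology also sees the configurations that cannot be reached from the initial one. We control these by the standard devices of a counter and a restart.

\begin{proposition}\label{prop_machine}
Let $\LL$ be a language decidable in deterministic space $O(n)$. There are a constant $b$ and a logarithmic space algorithm that converts a word $\omega$ of length $n\ge2$ into a $b$-layered graph $G_\omega$ with $n$ layers, such that
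\[
 \widetilde H_r(\Ind(G_\omega);\ZZ)\cong
 \begin{cases}\ZZ&\text{if $\omega\in\LL$ and $r\in\{n-1,n\}$},\\0&\text{otherwise}.\end{cases}
\]
\end{proposition}
\begin{proof}
\emph{A machine with at most one cycle.} Let $\mathsf M$ be a deterministic one-tape machine that decides $\LL$ without leaving the $n$ cells of its input. Write its configurations as words of length $n$ over an alphabet of size~$g$, recording the state in the scanned cell. One step replaces each letter by a function of that letter and its neighbours. We let this local rule fix the halting configurations, and extend it arbitrarily to all words. The run on $\omega$ has fewer than $g^n$ steps.

We define a second machine $\mathsf M_\omega$ on $n$ cells. Its tape has three tracks: a word over the above alphabet, a counter with $n$ digits in base $g+1$, and a scratch track. Every move shifts the head by one cell. The direction of travel is part of the state and changes only at the ends of the tape. The machine works in rounds, in each of which the head goes from cell~$1$ to cell $n$ and back. There are two kinds of rounds.
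\begin{itemize}
\item A \emph{reset round} overwrites the three tracks, whatever they contain, with the initial configuration of $\mathsf M$ on~$\omega$, zero, and blanks. It is followed by a step round.
\item A \emph{step round} adds $1$ to the counter and applies the local rule to the first track. (Left neighbours are copied to the scratch track on the way out, and the rule is applied on the way back.) If the counter has overflowed, the machine then halts. Otherwise it begins a reset round if it has seen an accepting state of~$\mathsf M$ during this round, and another step round if it has not.
\end{itemize}
The states and tape symbols of $\mathsf M_\omega$ depend only on~$\mathsf M$. Its transition rule at cell $i$ depends also on the $i$th letter of~$\omega$, and on whether $i=1$ or $i=n$.

Let $Q$ be the graph whose vertices are \emph{all} configurations of $\mathsf M_\omega$, with arbitrary tape contents, state and head position. It has one edge from each configuration to its successor. Let $Q_0$ be the set of configurations with no successor. From any configuration, the machine halts or begins a round within $2n$ moves. Every step round increases the counter, so an infinite run contains infinitely many reset rounds. All complete reset rounds end in the same configuration, and this configuration recurs if and only if $\omega\in\LL$. Hence $Q$ has one directed cycle if $\omega\in\LL$, and none otherwise.

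Each vertex of $Q$ has at most one outgoing edge. So each component is either a tree with exactly one vertex in~$Q_0$, or has no vertex in $Q_0$ and exactly one cycle, which is directed. Therefore $H_*(Q,Q_0;\ZZ)$ is $\ZZ$ in degrees $0$ and $1$ if $\omega\in\LL$, and vanishes otherwise.

\emph{Configurations as words.} Write a configuration of $\mathsf M_\omega$ as a word of length~$n$. The scanned cell carries a \emph{head letter}, which consists of the state and the tape symbol. The other cells carry \emph{passive letters}, which are tape symbols marked left or right according to their side of the head. We regard letters at different positions as different. There are no right letters at position~$1$ and no left letters at position~$n$. A head letter is \emph{halting} if the transition rule is undefined on it.

A move replaces a pair $(h,u)$ at positions $(i,i')$, where $i'=i\pm1$, by a pair $(u',h')$. Here $h,h'$ are head letters and $u,u'$ are passive. For each such replacement introduce two new \emph{auxiliary letters}, $\mu$ at position $i$ and $\mu'$ at position~$i'$. Carry out the replacement in four steps:
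\begin{equation}\label{eq_steps}
 (h,u)\to(\mu,u)\to(\mu,\mu')\to(u',\mu')\to(u',h').
\end{equation}
This subdivides every edge of $Q$ into four. We denote the subdivided graph by~$Q'$. Its vertices are words, and since $Q$ has no loops, $Q'$ has no cycle of length less than~$8$.

Call two letters at consecutive positions \emph{compatible} if they occur together in some vertex of~$Q'$. Call two letters at the same position compatible if a step of~\eqref{eq_steps} replaces one by the other. We make two claims.

(i) \emph{A word in which all consecutive letters are compatible is a vertex of~$Q'$.} A left letter can be preceded only by a left letter, and a right letter can be followed only by a right letter. A left letter is never followed by a right one. Thus the word consists of left letters, then a nonempty block of non-passive letters, then right letters. The only compatible pairs of consecutive non-passive letters are the pairs $\mu,\mu'$. So the block is a head letter, a single $\mu$ or~$\mu'$, or such a pair. A single $\mu$ must have $u$ beside it at position~$i'$, and a single $\mu'$ must have $u'$ beside it at position~$i$. All these words are vertices of~$Q'$.

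(ii) \emph{Two vertices of $Q'$ are adjacent if and only if they differ in exactly one position, by compatible letters.} One of the two letters is auxiliary. The letter $\mu$ can be changed only to $h$ or~$u'$, and $\mu'$ only to $u$ or~$h'$. The changes of this kind that do not appear in~\eqref{eq_steps} produce $(h,\mu')$, $(\mu,h')$ or $(u',u)$, and none of these pairs is compatible.

\emph{The graph.} The $i$th layer of $G_\omega$ consists of the letters at position $i$ and one further vertex~$c_i$. Two distinct letters at equal or consecutive positions are joined unless they are compatible. The vertex $c_i$ is joined to all letters at position $i$ except the halting ones. The layers have bounded size. The edges at the $i$th layer depend only on the letters of $\omega$, and the ends of the tape, within a bounded distance of~$i$. So $G_\omega$ is computable in logarithmic space.

A simplex of $\Ind(G_\omega)$ consists of an independent set $\sigma$ of letters and an arbitrary set of those $c_i$ that have no neighbour in~$\sigma$. The simplices for which at least one $c_i$ has no neighbour in $\sigma$ span a subcomplex of the augmented chain complex. This subcomplex is acyclic, since filtering it by $|\sigma|$ gives a sum of augmented chain complexes of nonempty simplices. The quotient has a basis of the independent sets $\sigma$ that contain a non-halting letter at every position.

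By~(i), every word selected from such a set $\sigma$ is a vertex of~$Q'$. By~(ii), three letters at one position would give a triangle in~$Q'$, and two letters at each of two positions would give a $4$-cycle. So $\sigma$ is either a vertex of $Q'$ outside~$Q_0$, or the union of the two ends of an edge of~$Q'$. Every edge occurs, because one of its ends has no head letter. Order the letters by position. Then the boundary of an edge in the quotient is, up to sign, the difference of its ends, with ends in $Q_0$ omitted. We conclude that
\[
 \widetilde H_r(\Ind(G_\omega);\ZZ)\cong H_{r-n+1}(Q',Q_0;\ZZ)\cong H_{r-n+1}(Q,Q_0;\ZZ).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor_reduction}
Let $\LL$ be decidable in deterministic space $O(n)$. There are an integer $\lambda$ and a logarithmic space algorithm with the following property. Given a word $\omega$ of length $n\ge2$ and positive integers $\ell_1,\ell_2$ in unary with $\ell_1\ell_2\ge n$, it outputs a set
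\[
 X\subset\ZZ^2\cap\bigl([0,24\lambda\ell_1]\times[0,24\lambda\ell_2]\bigr)
\]
with no distance strictly between $6$ and $\sqrt{41}$. Over every field, $\dim\HH_*(\mathcal Z_{R(X,6)})$ equals $2$ if $\omega\notin\LL$, and exceeds $2^n$ if $\omega\in\LL$.
\end{corollary}
\begin{proof}
Apply Proposition~\ref{prop_layout} to $G_\omega$, and put $X=X_{\lambda\ell_1,\lambda\ell_2}(\Gamma)$. By Theorem~\ref{thm_real}, the dimension is $2$ in the first case and $2+4\beta$ in the second, where $\beta\ge2^{\ell_1\ell_2}$.
\end{proof}

\section{Complexity}\label{sec_compl}

In this section $\kk$ is a fixed field, either finite or~$\QQ$. Algorithms are deterministic, with read-only input and write-only output, and \emph{space} means work space. A barcode is output as a list of intervals with multiplicities in binary, each endpoint being $\infty$ or the square root of a rational number. A subset of the strip
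\[
 S_{N,w}=\{0,\dots,N\}\times\{0,\dots,w\}\subset\RR^2
\]
is given as an array of zeros and ones. For fixed $w$ the input has length $\Theta(N)$.

If $X$ has $m$ points, the augmented chain complexes of all full subcomplexes of $R(X,t)$ have total dimension at most~$3^m$. There are at most $m^2$ distinct distances. So each of $\BB(X)$ and $\BDB(X)$ has at most $m^23^m$ bars, of which only polynomially many are distinct. In particular, both have descriptions of polynomial length.

\subsection{An upper bound for $\mathcal{PHZ}$}

\begin{theorem}\label{thm_easy}
Fix a finite field $\kk$ and an integer $w\ge1$. For $X\subset S_{N,w}$, the barcode $\BB(X)$ can be computed in time polynomial in~$N$. It can also be computed in space $O(\log^2N)$.
\end{theorem}
\begin{proof}
The multiplicities of bars are recovered by inclusion--exclusion from the ranks of the maps in the persistence module. By~\eqref{eq_def}, it is therefore enough to compute the polynomially many numbers
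\begin{equation}\label{eq_ranks}
 \sum_{I\subset X,\ |I|=j}\rk\bigl(\widetilde H_r(R(I,s))\to\widetilde H_r(R(I,t))\bigr),
\end{equation}
where $0\le r<j$, and $s^2\le t^2\le N^2+w^2$ are integers.

\emph{Removing long edges.} The \emph{span} of a pair of points is the absolute difference of their first coordinates. Call a pair in $I$ \emph{redundant} if its span is at least $w^2$ and some point of $I$ has first coordinate strictly between theirs. Let $R'(I,t)\subset R(I,t)$ consist of the simplices that contain no redundant pair. These subcomplexes form a filtration. We show that the inclusions are homotopy equivalences, using edge collapses as in~\cite{BP}.

Delete the redundant edges, with the simplices containing them, in order of non-increasing span. Consider the moment when we delete an edge $xy$ of span $h=y_1-x_1$. Every remaining common neighbour $z$ of $x$ and $y$ satisfies $x_1\le z_1\le y_1$, since otherwise $xz$ or $yz$ would be a redundant edge of larger span. Choose $u\in I$ with $x_1<u_1<y_1$. For every $z\in I$ with $x_1\le z_1\le y_1$ we have
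\[
 |u-z|^2\le(h-1)^2+w^2\le h^2\le t^2 .
\]
The pair $uz$ has span less than~$h$, so it has not been deleted. The current complex is flag, and hence the link of $xy$ is a cone with apex~$u$. So the deletion preserves the homotopy type.

List $I=\{x^1<\dots<x^j\}$ in lexicographic order. The indices of a non-redundant pair differ by at most $\kappa=(w+1)(w^2+1)$. Whether a pair is redundant depends only on the part of the list from one of its points to the other. Put $K=R'(I,s)$ and $L=R'(I,t)$. The term of~\eqref{eq_ranks} indexed by $I$ equals
\[
 \dim C_r(K)-\rk\partial_r^K-\rk\partial_{r+1}^L+\rk\partial_{r+1}^{(L,K)},
\]
where the chain complexes are augmented. Regard the first summand as the rank of an identity matrix. Then each summand is the rank of a matrix with columns indexed by simplices of~$L$. The column of a simplex $\tau$ is a combination of subsets of~$\tau$, and it is determined by the part of the list from the first to the last vertex of~$\tau$. It remains to sum the rank of such a matrix over all $I$ of size~$j$.

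\emph{Summing over subsets.} Let $V_k$ be the span of the columns whose simplices end at or before~$x^k$. Let $Z_k$ be the vector space with basis the subsets of $\{x^{k-\kappa+1},\dots,x^k\}$, where nonpositive indices are omitted. Put $U_k=V_k\cap Z_k$. The columns ending at $x^{k+1}$ span a subspace $P$ of the space $Z'$ with basis the subsets of $\{x^{k-\kappa+1},\dots,x^{k+1}\}$. Since $V_k\cap Z'=U_k$, we have
\[
 U_{k+1}=(U_k+P)\cap Z_{k+1},\qquad
 \dim V_{k+1}-\dim V_k=\dim(U_k+P)-\dim U_k .
\]
Define the \emph{state} after $k$ points to consist of $k$, the last $\kappa$ points, $U_k$ and $\dim V_k$. The next state is determined by the current state and the next point. As $\kk$ is finite and $\dim Z_k\le2^\kappa$, there are only polynomially many states.

The states and transitions form a directed graph which can be constructed in logarithmic space. Subsets $I$ of size $j$ correspond bijectively to paths of length $j$ from the initial state, and the last state of the path records the rank. So the required sum can be read off from the $j$th power of the adjacency matrix. This power is computable in polynomial time. By repeated squaring, it is also the result of $O(\log N)$ successive matrix multiplications, each computable in logarithmic space. This gives the space bound $O(\log^2N)$.
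\end{proof}

\subsection{A lower bound for $\mathcal{PHHZ}$}
An approximate barcode determines the dimension of double homology exactly wherever the filtration is constant for long enough.

\begin{proposition}\label{prop_read}
Suppose that $R(X,t)=K$ for all $t\in[t_0,t_1]$. Let $B$ be a barcode with $W_\infty(B,\BDB(X))\le\delta$, where $4\delta\le t_1-t_0$. Then exactly $\dim\HH_*(\zk)$ bars of $B$ contain $[t_0+\delta,t_1-\delta]$.
\end{proposition}
\begin{proof}
A bar of $\BDB(X)$ that meets $[t_0,t_1]$ contains it, and there are $\dim\HH_*(\zk)$ such bars. Each is longer than $2\delta$, so it is matched to a bar of~$B$, which contains $[t_0+\delta,t_1-\delta]$. Conversely, a half-open bar of $B$ containing this closed interval is longer than~$2\delta$. It is therefore matched to a bar of $\BDB(X)$, and that bar contains $t_0+2\delta$.
\end{proof}

\begin{theorem}\label{thm_hard}
Let $\kk$ be a finite field or~$\QQ$. There is an integer $w_0$, independent of~$\kk$, such that the following hold for each fixed $w\ge w_0$ and inputs $X\subset S_{N,w}$.
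\begin{itemize}
\item[(1)] Deciding whether $\dim\HH_*(\mathcal Z_{R(X,6)})>2$ is PSPACE-complete.
\item[(2)] Computing a barcode within bottleneck distance $1/10$ of $\BDB(X)$ is PSPACE-hard.
\item[(3)] Neither task can be carried out in space $o(N)$.
\end{itemize}
\end{theorem}
\begin{proof}
Take $\ell_1=n$ and $\ell_2=1$ in Corollary~\ref{cor_reduction}. This reduces any language $\LL$ decidable in linear space to the problem in~(1). The reduction uses logarithmic space, has $N=24\lambda n$, and works for every $w\ge24\lambda$, where $\lambda$ depends only on~$\LL$. Since $6.4<\sqrt{41}$, Proposition~\ref{prop_read} applies with $[t_0,t_1]=[6,6.4]$ and $\delta=1/10$. Thus, for any barcode $B$ as in~(2), we have $\omega\in\LL$ if and only if more than two bars of $B$ contain $[6.1,6.3]$. This can be tested in space logarithmic in the length of~$B$.

We apply the reduction to two languages, and choose $w_0$ large enough for both; see~\cite[Chapters~8 and~9]{Sip} for the facts used. The first is the language of true quantified Boolean formulae, which is PSPACE-complete and decidable in linear space. It gives the hardness in (1) and~(2). The second is a language decidable in space $O(n)$ but not in space $o(n)$, which exists by the space hierarchy theorem. An algorithm for either task in space $o(N)$, composed with the reduction and the test above, would decide this language in space $o(n)$. This proves~(3).

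It remains to show that the problem in~(1) belongs to PSPACE. For a chain map $f\colon C\to C'$ we have
\[
 \rk H_r(f)=\rk\begin{pmatrix}\partial_r^C&0\\f_r&\partial_{r+1}^{C'}\end{pmatrix}
 -\rk\partial_r^C-\rk\partial_{r+1}^{C'} .
\]
The differential $\partial'$ is induced by a chain map between sums of augmented simplicial chain complexes. So by~\eqref{eq_def}, $\dim\HH_*(\mathcal Z_{R(X,6)})$ is a signed sum of polynomially many ranks of matrices of size $2^{O(N)}$. The entries of these matrices are $0,\pm1$, and each entry is computable in polynomial time. Matrix rank over $\kk$ is in the class NC~\cite{Mul}, and hence is computable in space polylogarithmic in the size of the matrix. Here that space is polynomial in~$N$.
\end{proof}

The plane cannot be replaced by the line in Theorem~\ref{thm_hard}. For $X\subset\RR$, the neighbours of the leftmost point span a simplex, so $R(X,t)$ is obtained from a smaller complex by attaching a simplex along a proper face. Its double homology then has dimension at most~$2$ by~\cite[Theorem~6.7]{LPSS}.

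\subsection{Approximation by means of stability}
We use the Exponential Time Hypothesis in the following form, which is equivalent to the usual one by~\cite{IPZ}: satisfiability of $3$-CNF formulae with $m$ clauses cannot be decided in time $2^{o(m)}$.

\begin{theorem}\label{thm_cube}
Fix $d\ge2$, and let $\kk$ be a finite field or~$\QQ$.
\begin{itemize}
\item[(1)] The maximum, over finite $X\subset[0,1]^d$, of the number of bars of $\BDB(X)$ longer than $\epsilon$ is $2^{\Theta(\epsilon^{-d})}$ as $\epsilon\to0$.
\item[(2)] Given a finite set $X\subset[0,1]^d\cap\QQ^d$ and a rational $\epsilon\in(0,1/2)$, of total bit length~$L$, a barcode within bottleneck distance $\epsilon$ of $\BDB(X)$ can be computed in time $L^{O(1)}+2^{O(\epsilon^{-d})}$.
\item[(3)] If the task in~\textup{(2)} can be done in time $L^{O(1)}2^{o(\epsilon^{-d})}$, then every language decidable in space $O(n)$ is decidable in time $2^{o(n)}$. If it can be done in time $L^{O(1)}2^{o(\epsilon^{-d}/\log(1/\epsilon))}$, then the Exponential Time Hypothesis is false.
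\end{itemize}
\end{theorem}
\begin{proof}
Round each point of $X$ to the grid of mesh $1/\lceil4d/\epsilon\rceil$. The resulting set $X'$ has $O(\epsilon^{-d})$ points, and $d_{GH}(X,X')\le\epsilon/8$. By Theorem~\ref{thm_stab}, $W_\infty(\BDB(X),\BDB(X'))\le\epsilon/4$. The barcode $\BDB(X')$ has $2^{O(|X'|)}$ bars and can be computed by linear algebra in time $2^{O(|X'|)}$. Every bar of $\BDB(X)$ longer than $\epsilon$ is matched to one of them. This proves~(2) and the upper bound in~(1).

For the lower bounds, we roll a planar rectangle into a cube. Fix~$\lambda$. For an integer $s\ge1$, let $\Pi_s=[0,24\lambda s^{d-1}]\times[0,24\lambda s]$. We claim that there are an integer $c$, independent of~$s$, and a map $f\colon\Pi_s\to[0,cs]^d$ such that
\begin{equation}\label{eq_roll}
 0.99\min\{|x-y|,7\}\le|f(x)-f(y)|\le|x-y| .
\end{equation}
For $d=2$, take the inclusion. For $d\ge3$, let $\rho$ be a large constant. Take a path that snakes through all vertices of a cubical grid in $\RR^{d-1}$ of mesh $\rho$ and side $\rho s$, and round each corner by a quarter circle of radius~$\rho/3$. The resulting unit speed curve $\gamma$ has length at least $24\lambda s^{d-1}$ when $\rho$ is large. It consists of straight and circular pieces and has curvature at most $3/\rho$. Along two consecutive pieces it turns by at most $\pi/2$, so there the distance between two points increases with the arc length between them. Non-consecutive pieces are separated by at least a fixed multiple of~$\rho$. Hence $\gamma$ satisfies~\eqref{eq_roll} for large~$\rho$, and so does $f(x_1,x_2)=(\gamma(x_1),x_2)$.

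Let $X\subset\Pi_s\cap\ZZ^2$ have no distance strictly between $6$ and~$\sqrt{41}$. Move each point of $f(X)$ by at most $0.001$ to a rational point of $[0,cs]^d$, and call the resulting set~$\widetilde X$. It is computable in time polynomial in~$s$. Since $0.99\sqrt{41}-0.002>6.33$, inequality~\eqref{eq_roll} gives
\begin{equation}\label{eq_const}
 R(\widetilde X,t)\cong R(X,6)\qquad\text{for }6.01\le t\le6.33 .
\end{equation}
The rescaled set $\widetilde X/(cs)$ lies in the unit cube.

First let $\lambda=1$ and $X=X_{s^{d-1},s}(\varnothing)$. By Example~\ref{ex_empty} and~\eqref{eq_const}, the double barcode of $\widetilde X/(cs)$ has at least $2^{s^d}$ bars longer than $0.32/(cs)$. The choice $s=\lfloor0.32/(c\epsilon)\rfloor$ completes the proof of~(1).

Next, let $\LL$ be decidable in linear space, and let $\omega$ be a word of length~$n$. Put $s=\lceil n^{1/d}\rceil$, and take $\lambda$ and $X$ from Corollary~\ref{cor_reduction} with $\ell_1=s^{d-1}$ and $\ell_2=s$. Put $\epsilon=0.08/(cs)$. By~\eqref{eq_const} and Proposition~\ref{prop_read}, any barcode within $\epsilon$ of $\BDB(\widetilde X/(cs))$ tells us whether $\omega\in\LL$. Here $\epsilon^{-d}=\Theta(n)$ and $L=n^{O(1)}$. So the two running times in~(3) would decide $\LL$ in time $2^{o(n)}$ and $2^{o(n/\log n)}$, respectively. The first is the claimed conclusion. For the second, let $\LL$ be satisfiability of $3$-CNF formulae, which is decidable in linear space. A formula with $m$ clauses is encoded by $n=O(m\log m)$ bits, so it would be decided in time~$2^{o(m)}$.
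\end{proof}

\end{document}
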